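# Efficient Best-in-Class Learning of Instance-Averaged Multi-Label Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-label predictors are often evaluated by computing the $F$-measure or the Jaccard index on each instance and averaging. Existing efficient methods for these metrics have guarantees that contain an approximation error or a minimizability gap, and neither term vanishes with more data. We determine when one can efficiently compete with the best predictor in a hypothesis set, under every distribution. Suppose each of $l$ labels is predicted by a member of a binary class $\mathcal F$. For the Jaccard index and every $F_\beta$-measure, we prove that a polynomial-time learning scheme exists if and only if one exists for binary agnostic learning of constant-size conjunctions of members of $\mathcal F$. For excess error $\epsilon$, conjunctions of size $O(\epsilon^{-3})$ suffice, independently of $l$. This gives approximation schemes for stumps, bounded-depth trees and norm-bounded logistic models. It also gives a convex surrogate with a polynomial-time decoder and a best-in-class bound free of minimizability gaps. Finally, we show that without features, approximating the best Jaccard prediction takes time $2^{O(1/\epsilon)}$ times a polynomial, and that this exponent is optimal under Gap-ETH.

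## 1 Introduction

In image tagging, text categorization and segmentation, the prediction is a set of labels, and its quality is measured by a ratio such as the $F$-measure or the Jaccard index. The learner fixes a hypothesis set $\mathcal H$, which rarely contains the Bayes predictor. The natural goal is to do as well as the best member of $\mathcal H$, in time polynomial in the number $l$ of labels.

Mohri and Zhong (2026) pursue this goal for micro-, macro- and instance-averaged metrics. They linearize a ratio of expectations and apply $\mathcal H$-consistency bounds to the resulting cost-sensitive problem. Two obstacles remain. First, their guarantees contain a minimizability gap, which does not decrease with the sample size. Second, an empirical instance average converges to an expectation of ratios, to which their linearization does not apply (Section 3.1).

Other results also stop short of the goal. The calibrated $F$-measure surrogate of Zhang et al. (2020) controls the error through the surrogate regret over all measurable functions. For the Jaccard index, Zhang (2026) shows that exactly calibrated convex surrogates need $2^{l-1}$ outputs. That paper gives a polynomial-time rule with asymptotic regret at most $3-2\sqrt2$ and asks for efficient decoders with arbitrarily small regret. Raman et al. (2024) characterize best-in-class multi-label learning statistically, by reductions that are not efficient, and leave efficient algorithms open.

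**Our Contributions.** We give a computational characterization of best-in-class learning for instance-averaged metrics.

1. In Section 4, we construct a convex surrogate with $l^{O(\epsilon^{-3})}$ outputs and a polynomial-time decoder. Its estimation error bounds the target estimation error up to $\epsilon$, with no minimizability gap.
2. In Section 5.1, we reduce best-in-class learning over $\mathcal F^l$ to binary agnostic learning of conjunctions of $O(\epsilon^{-3})$ members of $\mathcal F$. The accuracy required of the binary learner is independent of $l$. For $|\mathcal F|=N$, we compete with all $N^l$ hypotheses in time $(Nl)^{O(\epsilon^{-3})}$.
3. In Section 5.2, we prove the converse for the Jaccard index and every $F_\beta$. This yields our main result, the equivalence in Theorem 6.
4. In Section 5.3, we find the optimal dependence on $\epsilon$ for the Jaccard problem without features, known as the Jaccard median.

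We make no assumption on the distribution, on label dependence, or on the sizes of the label sets. Related work is discussed in Appendix A.

**Novelty of Our Techniques.** A value such as $1/|A|$ depends on all $l$ coordinates of a predicted set $A$, and $|A|$ may vary over many scales. We avoid approximating such functions. Instead, a few random pivot labels trim $A$ to a subset that is dense in a known set, and a small sample then estimates the size and overlap of that subset. Every remaining error is linear in short conjunctions of the coordinates of $A$. The argument needs no consistency among the scores assigned to these conjunctions, so the scores can come from separate improper binary learners.

## 2 Preliminaries

Let $\mathcal X$ be the input space, let $l\ge2$, and let $\mathcal D$ be a distribution of pairs $(x,Y)$ with $Y\subseteq[l]$. Let $\mathcal F$ be a class of functions $\mathcal X\to[0,1]$, and put $\mathcal H=\mathcal F^l$. A hypothesis $h=(h_1,\dots,h_l)$ predicts the set $h(x)$ that contains each label $j$ independently with probability $h_j(x)$. When $\mathcal F$ is binary, this is an ordinary deterministic predictor. Competing with $\mathcal F^l$ implies competing with any hypothesis set whose coordinates lie in $\mathcal F$.

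**Conjunctions.** The class $\mathcal F^{\wedge q}$ consists of the constants $0$ and $1$ and all products of at most $q$ factors, each of the form $f$ or $1-f$ with $f\in\mathcal F$.

**Agnostic Learning.** A *$\delta$-learner* for a class $\mathcal C$ receives a confidence parameter $\xi$ and samples from an arbitrary distribution of $(x,y)\in\mathcal X\times\{0,1\}$. With probability at least $1-\xi$, it returns $\varphi\colon\mathcal X\to[0,1]$ such that
$$\mathbb E|\varphi(x)-y|\le\inf_{f\in\mathcal C}\mathbb E|f(x)-y|+\delta .$$
All learners may be improper. Their running time includes the time to evaluate the returned predictor, and may depend polynomially on $1/\xi$. We will use the identity
$$\mathbb E|\varphi(x)-y|=\mathbb E[y]-\mathbb E[(2y-1)\varphi(x)].\tag{1}$$

## 3 Problem Formulation

### 3.1 Instance-Averaged Metrics

For a polynomial-time computable metric $u(A,Y)\in[0,1]$, define
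$$\mathcal U(h)=\mathbb E\,u(h(x),Y),\qquad \mathcal U^*(\mathcal H)=\sup_{h\in\mathcal H}\mathcal U(h).$$
The *excess error* of a predictor $\hat h$ is $\mathcal U^*(\mathcal H)-\mathcal U(\hat h)$.

The quantity $\mathcal U(h)$ is the limit of the empirical instance average. Maximizing the corresponding ratio of expectations can be almost maximally wrong for it. Take $F_1$ and no features. Let $Y=\{1\}$ with probability $1-\gamma$, and otherwise let $Y=B$, where $1\notin B$ and $|B|=\gamma^{-3}$. For small $\gamma$, the ratio of expectations is at least $\gamma$ at $A=B$, and is at most $2\gamma^2(1+\gamma|A|)$ at every $A$. Its maximizers therefore have size $\Omega(\gamma^{-2})$ and instance average $O(\gamma)$. The prediction $\{1\}$ has instance average $1-\gamma$.

### 3.2 Regular Metrics

Let $p_Y(A)=(|A\cap Y|,|A\setminus Y|)$ record the true and false positives. For $L\ge1$, call $u$ *$L$-regular* if, for all $A,A',Y$:

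* **(R1)** $u(A\cup\{j\},Y)\le u(A,Y)$ whenever $j\notin Y$;
* **(R2)** $|A\cup Y|\cdot|u(A,Y)-u(A',Y)|\le L\,\|p_Y(A)-p_Y(A')\|_1$.

Condition (R2) holds for every linear-fractional metric whose denominator is at least a positive constant times $|A\cup Y|$. Indeed, suppose $uD=P$, where $P$ and $D$ are fixed linear forms in the confusion counts. Suppressing $Y$,
$$D(A)\,\big(u(A)-u(A')\big)=P(A)-P(A')-u(A')\big(D(A)-D(A')\big),$$
and the right side is $O(\|p_Y(A)-p_Y(A')\|_1)$. In particular, the Tversky indices
$$u=\frac{\mathrm{TP}}{\mathrm{TP}+\alpha\,\mathrm{FP}+\alpha'\,\mathrm{FN}},\qquad\alpha,\alpha'>0,\tag{2}$$
are regular with $L$ independent of $l$, for any value of $u(\emptyset,\emptyset)$. The Jaccard index has $\alpha=\alpha'=1$. The $F_\beta$-measure has $\alpha=1/(1+\beta^2)$ and $\alpha'=1-\alpha$.

## 4 A Surrogate Loss without Minimizability Gaps

### 4.1 Scores and Decoder

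Fix an integer $r\ge1$ and set
$$n=r^3,\qquad q=r+n,\qquad\Lambda=9Lrn2^n .$$
A *word* $\sigma$ is a finite sequence of pairs $(j,a)\in[l]\times\{0,1\}$, with repetitions allowed. We write $\sigma(j,a)$ for $\sigma$ followed by $(j,a)$. Put $\chi_\sigma(A)=1$ if $1_{j\in A}=a$ for every pair in $\sigma$, and $\chi_\sigma(A)=0$ otherwise. Let $W$ be the set of words of length $1,\dots,q$, so $|W|=l^{O(q)}$, and let $\chi(A)=(\chi_\sigma(A))_{\sigma\in W}$.

For $h\in\mathcal H$, let $\chi^h(x)=\mathbb E[\chi(h(x))\mid x]$. Every coordinate of $\chi^h$ belongs to $\mathcal F^{\wedge q}$.

A *table* $m$ assigns an arbitrary number $m(\sigma,j)\in[0,1]$ to each label $j$ and each word $\sigma$ of length less than $q$. A score vector $v\in[0,1]^W$ defines the table
$$m_v(\sigma,j)=\frac{v_{\sigma(j,1)}}{v_{\sigma(j,0)}+v_{\sigma(j,1)}},\qquad 0/0=0 .$$
From a table we build a random decision tree. Each node is identified with the word of queries and answers leading to it.

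**Pivots.** Start with $B_0=[l]$, the empty word $\sigma_1$, and $w_1=1$. For $i=1,2,\dots$, let
$$B_i=\{j\in B_{i-1}: w_i\,m(\sigma_i,j)>1/r\}.$$
If $B_i=\emptyset$, stop and put $R=i-1$. Otherwise draw $j_i$ uniformly from $B_i$, let node $\sigma_i$ query $j_i$, and put
$$\sigma_{i+1}=\sigma_i(j_i,0),\qquad w_{i+1}=w_i\,(1-m(\sigma_i,j_i)).$$
Since $0\le w_{i+1}<w_i-1/r$, we have $R<r$. The node $\sigma_{R+1}$ is a leaf with output $\emptyset$.

**Blocks.** Below $\sigma_i(j_i,1)$, attach a complete subtree, called block $i$, that queries a fixed list of labels.

* If $|B_i|\le n$, the list enumerates $B_i$. Each leaf outputs the labels answered $1$ within the block.
* If $|B_i|>n$, the list consists of $n$ independent uniform elements of $B_i$. Each leaf $\sigma$ outputs a random subset of $B_i$ that contains $j$ independently with probability $m(\sigma,j)$. We call these *sampling leaves*.

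The tree has depth less than $q$ and at most $r2^n$ leaves. Let $\omega$ be the uniform random numbers used to draw the pivots and the lists.

**Decoder.** The decoder draws $\omega$ and walks down from the root. At a node $\sigma$ that queries $j$, it answers $1$ with probability $m(\sigma,j)$. It returns the output $\hat A$ of the leaf it reaches. It reaches $\sigma_i$ with probability $w_i$, and it reads only $O(rl+n)$ entries of the table.

Write $\bar u(m,Y)=\mathbb E\,u(\hat A,Y)$. For $v\colon\mathcal X\to[0,1]^W$, let $\operatorname{dec}v$ be the predictor that decodes $m_{v(x)}$.

### 4.2 Theoretical Guarantees

The advantage of any set $A$ over the decoder is bounded by a linear function of $\chi(A)$ that vanishes at the current scores.

**Theorem 1 (Linearization).** *Let $u$ be $L$-regular. There are vectors $b(m,Y,\omega)\in\mathbb R^W$, computable in time $l^{O(q)}$, with $\|b\|_1\le\Lambda$, such that for all $m$, $Y$ and $A$,*
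$$u(A,Y)\le\bar u(m,Y)+\mathbb E_\omega\big[b(m,Y,\omega)\cdot\chi(A)\big]+\frac{29L}{r}.\tag{3}$$
*Moreover, $b(m_v,Y,\omega)\cdot v=0$ for all $v\in[0,1]^W$, $Y$ and $\omega$.*

Define the surrogate
$$\Phi(v,Y)=\sup_m\Big\{1-\bar u(m,Y)-\mathbb E_\omega\big[b(m,Y,\omega)\cdot v\big]\Big\}.$$
It is finite and convex in $v$. Write $\mathcal E_\Phi(v)=\mathbb E\,\Phi(v(x),Y)$. Let $\mathcal V$ be any class of score functions that contains $\{\chi^h:h\in\mathcal H\}$, for example the convex class $(\operatorname{conv}\mathcal F^{\wedge q})^W$.

**Theorem 2 (Best-in-class consistency bound).** *Let $u$ be $L$-regular and $r=\lceil29L/\epsilon\rceil$. For every $\mathcal F$, every distribution and every $v\colon\mathcal X\to[0,1]^W$,*
$$\mathcal U^*(\mathcal H)-\mathcal U(\operatorname{dec}v)\le\mathcal E_\Phi(v)-\inf_{v'\in\mathcal V}\mathcal E_\Phi(v')+\epsilon .$$

Both theorems are proved in Appendix B. Taking $\mathcal F$ to be all measurable functions gives a polynomial-dimensional convex Jaccard surrogate with an efficient randomized decoder and arbitrarily small asymptotic regret. We do not claim that the supremum defining $\Phi$ can be evaluated in polynomial time. Our algorithm uses only its affine piece at $m=m_v$.

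## 5 Algorithms for Optimizing Instance-Averaged Metrics

The proofs for this section are in Appendix C.

### 5.1 Reduction to Binary Learning

**Theorem 3 (Reduction).** *Let $u$ be $L$-regular and $\epsilon\in(0,1)$. There are $q=O((L/\epsilon)^3)$ and $\delta=2^{-O(q)}$, both independent of $l$ and $\mathcal F$, with the following property. Given a $\delta$-learner for $\mathcal F^{\wedge q}$ and samples from any $\mathcal D$, Algorithm 1 returns a deterministic predictor $\hat h$ such that, with probability at least $1-\xi$,*
$$\mathcal U(\hat h)\ge\mathcal U^*(\mathcal F^l)-\epsilon .$$
*It calls the learner $l^{O(q)}$ times. Its running time is polynomial in $l^q$, $1/\xi$ and the running time of the learner.*

The parameters of the algorithm are
$$\epsilon_0=\frac{\epsilon}{10},\quad r=\Big\lceil\frac{29L}{\epsilon_0}\Big\rceil,\quad\delta=\frac{\epsilon_0}{\Lambda},\quad\eta=\frac{\epsilon_0}{\Lambda^2},\quad\theta=\eta\epsilon_0,\quad M=|W|,\quad T=\Big\lceil\frac M\theta\Big\rceil .$$
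Let $z=(x,Y,\omega)$, with $\omega$ independent of $(x,Y)$. For $\mathbb R^W$-valued functions of $z$, put $\langle f,g\rangle=\mathbb E[f(z)\cdot g(z)]$.

The subroutine $\mathrm{Fit}(g)$ returns a pair $(\varphi,\tilde\varphi)$, one coordinate $\sigma$ at a time. It first estimates $\mathbb E|g_\sigma|$ within $\theta/(4M)$. If the estimate is at most $\theta/(2M)$, it sets $\varphi_\sigma=\tilde\varphi_\sigma=0$. Otherwise it samples $z$ with density proportional to $|g_\sigma(z)|$ and runs the $\delta$-learner on the examples $(x,1_{g_\sigma(z)>0})$. It calls the result $\varphi_\sigma$ and sets
$$\tilde\varphi_\sigma(z)=\varphi_\sigma(x)+\delta\operatorname{sign}g_\sigma(z).$$

The algorithm maintains scores $v(x)$ and a nearby function $\tilde v(z)$. The latter may depend on $Y$ and is used only in training.

> **Algorithm 1.** Initialize $v=\tilde v=0$. For $t=1,\dots,T$:
>
> 1. Record $v^t=v$ and $\tilde v^t=\tilde v$. Put $b^t(z)=b(m_{v^t(x)},Y,\omega)$ and $\bar v=\tilde v^t+\eta b^t$.
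> 2. Compute $(\varphi,\tilde\varphi)=\mathrm{Fit}(\bar v-\tilde v)$. Estimate $\Gamma=\langle\bar v-\tilde v,\tilde\varphi-\tilde v\rangle$ within $\theta$.
> 3. If the estimate exceeds $2\theta$, replace $(v,\tilde v)$ by $(1-\frac{\theta}{4M})(v,\tilde v)+\frac{\theta}{4M}(\varphi,\tilde\varphi)$ and return to step 2.
>
> Finally, form $O(\epsilon_0^{-1}\log(2/\xi))$ candidates, each by drawing a uniform $t$ and fixing the random numbers of $\operatorname{dec}v^t$. Return the best candidate on a validation sample.

**Corollary 4.** *Fix $L$. For every $L$-regular metric and every distribution, excess error $\epsilon$ over $\mathcal F^l$ is attainable in the following times.*

1. *If $\mathcal F$ is an explicit list of $N$ functions, such as stumps or bounded-depth trees on binary features: $(Nl)^{O(\epsilon^{-3})}$ operations and function evaluations.*
2. *If $\mathcal F$ is the class of halfspaces in a fixed dimension: polynomial in $l$ for each fixed $\epsilon$.*
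3. *If $\mathcal F=\{x\mapsto(1+e^{-w\cdot x})^{-1}:\|w\|_2\le B\}$ on the unit ball of $\mathbb R^d$: polynomial in $d$ and $l$ for each fixed $B$ and $\epsilon$.*

### 5.2 Characterization of Efficient Learnability

Conjunctions are also necessary, whatever algorithm or surrogate is used. In this subsection, $u$ is a fixed Tversky index (2) with $\alpha\le1$. This includes the Jaccard index and every $F_\beta$. Base classes are binary, contain the constants and are closed under complement.

**Theorem 5 (Converse).** *For every $q\ge1$ and $\delta\in(0,1)$, there are $l=O(q/\delta^2)$ and $\epsilon=\Omega(\delta^3/q)$ such that one call to any learner with excess error $\epsilon$ over $\mathcal F^l$ yields a $\delta$-learner for $\mathcal F^{\wedge q}$. The reduction takes time $\operatorname{poly}(l)$ per example.*

Theorems 3 and 5 together give the main result.

**Theorem 6 (Characterization).** *For base classes $\mathcal F_d$ indexed by a size parameter $d$, the following are equivalent.*

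* *(a) For each fixed $\epsilon$, excess error $\epsilon$ over $\mathcal F_d^{\,l}$ is attainable under every distribution in time polynomial in $d$ and $l$.*
* *(b) For each fixed $\epsilon$ and each fixed $l$, it is attainable under every distribution in time polynomial in $d$.*
* *(c) For each fixed $q$ and $\delta$, the class $\mathcal F_d^{\wedge q}$ has a $\delta$-learner running in time polynomial in $d$.*

Thus, at fixed accuracy, an unbounded number of labels is tractable as soon as every constant number is. The converse also shows that a scheme of the kind in Corollary 4 is the most one should expect, even for stumps.

**Corollary 7.** *Let $\mathcal F_d$ consist of the constants and literals on $\{0,1\}^d$.*

1. *A learner for $\mathcal F_d^{\,l}$ running in time $\operatorname{poly}(d,l,1/\epsilon)$ would give a polynomial-time PAC learner for DNF formulas.*
2. *A learner running in time $f(\epsilon)\operatorname{poly}(d,l)$ would distinguish uniform examples labeled by a $q$-variable parity with noise rate $1/10$ from randomly labeled ones, in time $f'(q)\operatorname{poly}(d)$ for some function $f'$.*

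### 5.3 Optimal Running Time for the Jaccard Median

Let $J$ be the Jaccard index, with $J(\emptyset,\emptyset)=1$. With no features and $\mathcal F=\{0,1\}$, empirical optimization is the *Jaccard median* problem: given $Y_1,\dots,Y_N\subseteq[l]$, minimize
$$\operatorname{cost}(A)=\frac1N\sum_{i=1}^N\big(1-J(A,Y_i)\big).$$
It is also the problem of computing a Bayes prediction from samples of a conditional label distribution. Chierichetti et al. (2010) gave an approximation scheme whose polynomial degree grows with $1/\epsilon$, and excluded a fully polynomial scheme unless $\mathrm P=\mathrm{NP}$.

**Theorem 8.** *A randomized algorithm finds a $(1+\epsilon)$-approximate Jaccard median with probability at least $2/3$ in time $e^{8/\epsilon}\operatorname{poly}(N,l)$. Under randomized Gap-ETH, no algorithm running in time $2^{o(1/\epsilon)}\operatorname{poly}(N,l)$ achieves even additive error $\epsilon$. Under the same hypothesis, no learner attains Jaccard excess error $\epsilon$ over $\{0,1\}^l$ in time $2^{o(1/\epsilon)}\operatorname{poly}(l)$.*

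## 6 Conclusion

Efficient best-in-class learning of the instance-averaged $F$-measure and Jaccard index is equivalent to a binary problem, the agnostic learning of short conjunctions of base classifiers. When that problem is tractable, the guarantee holds for all distributions and involves no minimizability gap.

The reduction is improper and its exponents are large, so we do not propose it as a practical method. The conjunction size relevant to accuracy $\epsilon$ is only located between order $1/\epsilon$ (Theorem 5) and order $\epsilon^{-3}$ (Theorem 3). Metrics that violate (R2), such as precision, are not covered.

## References

* S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS*, 1999.
* B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.
* F. Chierichetti, R. Kumar, S. Pandey, S. Vassilvitskii. Finding the Jaccard median. *SODA*, 2010.
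* P. Christiano. Online local learning via semidefinite programming. *STOC*, 2014.
* K. Dembczyński, W. Cheng, E. Hüllermeier. Bayes optimal multilabel classification via probabilistic classifier chains. *ICML*, 2010.
* I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.
* G. Farina, J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592, 2026.
* E. Hazan, W. Hu, Y. Li, Z. Li. Online improper learning with an approximation oracle. *NeurIPS*, 2018.
* L. Hu, K. Tian, C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577, 2026.
* S. Kakade, A. Kalai, K. Ligett. Playing games with approximation algorithms. *SIAM J. Comput.*, 2009.
* A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
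* M. Kearns, R. Schapire, L. Sellie. Toward efficient agnostic learning. *Machine Learning*, 1994.
* O. Koyejo, N. Natarajan, P. Ravikumar, I. Dhillon. Consistent multilabel classification. *NeurIPS*, 2015.
* M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
* P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
* A. Mao, M. Mohri, Y. Zhong. Multi-label learning with stronger consistency guarantees. *NeurIPS*, 2024.
* M. Mohri, Y. Zhong. Principled algorithms for optimizing generalized metrics in multi-label learning. arXiv:2605.28767, 2026.
* C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.
* S. Parambath, N. Usunier, Y. Grandvalet. Optimizing F-measures by cost-sensitive classification. *NeurIPS*, 2014.
* E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 1994.
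* V. Raman, U. Subedi, A. Tewari. A characterization of multioutput learnability. *JMLR*, 2024.
* S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.
* W. Waegeman, K. Dembczyński, A. Jachnik, W. Cheng, E. Hüllermeier. On the Bayes-optimality of F-measure maximizers. *JMLR*, 2014.
* M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.
* M. Zhang, H. Ramaswamy, S. Agarwal. Convex calibrated surrogates for the multi-label F-measure. *ICML*, 2020.

## Appendix A. Related Work

**Generalized metrics.** Ratios of expectations reduce to cost-sensitive classification or thresholding (Parambath et al., 2014; Koyejo et al., 2015; Mohri and Zhong, 2026). For expectations of ratios, Waegeman et al. (2014) study Bayes predictions, and Mao et al. (2024) prove $\mathcal H$-consistency bounds with minimizability gaps. Zhang (2026) gives polynomial-dimensional Jaccard surrogates with arbitrarily small asymptotic Bayes regret, whose decoders maximize over all $2^l$ sets.

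**Best-in-class learning.** Raman et al. (2024) show that a multi-label class is statistically learnable exactly when its coordinate classes are. Theorem 6 is a computational counterpart, with conjunctions in place of coordinates. Multiclass omniprediction (Hu et al., 2026; Farina and Perdomo, 2026) also gives best-in-class guarantees. Applied directly here, it has $2^l$ outcomes and tests that depend on the entire hypothesis.

**Techniques.** Several ingredients have earlier sources.

* Improper agnostic learning through a polynomial lift appears in Kalai et al. (2008) and Shalev-Shwartz et al. (2011).
* Our blocks use exhaustive sampling (Arora et al., 1999) and independent rounding after conditioning (Barak et al., 2011).
* Christiano (2014) learns with local pseudo-distributions, and our decoder resembles a short probabilistic classifier chain (Dembczyński et al., 2010).
* The inner loop of Algorithm 1 adapts the approximate projection of Kakade et al. (2009); see also Hazan et al. (2018).
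* The Gaussian shift in Theorem 8 comes from the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991).

## Appendix B. Deferred Proofs for Section 4

### B.1 Proof of Theorem 1

Fix $m$ and $Y$, and define the *residuals*
$$\rho_{\sigma,j}(A)=\chi_\sigma(A)\big(1_{j\in A}-m(\sigma,j)\big)=(1-m(\sigma,j))\,\chi_{\sigma(j,1)}(A)-m(\sigma,j)\,\chi_{\sigma(j,0)}(A).$$
Each residual is a linear form in $\chi(A)$ whose coefficient vector has $\ell_1$-norm $1$. When $m=m_v$, this linear form vanishes at $v$.

It therefore suffices to prove (3) with $b\cdot\chi(A)$ equal to a linear combination of residuals. Its coefficients must not depend on $A$, and their absolute values must sum to at most $\Lambda$. The combination will be $Q_1+Q_2+Q_3$, defined below.

Given $A$ and $\omega$, answer all queries according to $A$, and let $\tau$ be the leaf reached. A node $\sigma$ lies on this path exactly when $\chi_\sigma(A)=1$. Let $I$ be the first $i\le R$ with $j_i\in A$, or $R+1$ if there is none. The *trimmed set* is $A^\circ=A\cap B_I$.

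**Step 1: Trimming.** For each label $j$, let $e(j)\le R+1$ be the first $i$ with $j\notin B_i$, and write $\pi_j=\sigma_{e(j)}$. By the definition of $B_{e(j)}$,
$$w_{e(j)}\,m(\pi_j,j)\le1/r.\tag{4}$$
The sets $B_i$ are nested, so $j\in A\setminus A^\circ$ exactly when $j\in A$ and $I\ge e(j)$. Hence
$$1_{j\in A\setminus A^\circ}=1_{j\in A}\,\chi_{\pi_j}(A)=\rho_{\pi_j,j}(A)+m(\pi_j,j)\,\chi_{\pi_j}(A).$$
Pass from $A$ to $A^\circ$ by deleting first the labels outside $Y$, using (R1), and then those inside $Y$, using (R2). This gives
$$u(A,Y)\le u(A^\circ,Y)+Q_1(A)+\frac L{|Y|}\sum_{j\in Y}m(\pi_j,j)\,\chi_{\pi_j}(A),\qquad Q_1=\frac L{|Y|}\sum_{j\in Y}\rho_{\pi_j,j}.\tag{5}$$
Averages over $j\in Y$ are read as $0$ when $Y=\emptyset$.

**Step 2: Rounding at a leaf.** Let $g(\sigma)$ be the expected value of $u(\cdot,Y)$ on the output of leaf $\sigma$.

Consider a sampling leaf $\sigma$ in block $i$. Among the $n$ queries of the block that are answered $1$ on the way to $\sigma$, let $N_1$ count those with label in $Y$, and let $N_2$ count the others. Let $\bar p_\sigma$ be the mean of $p_Y$ on the output of $\sigma$. Define
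$$\hat p_\sigma=\frac{|B_i|}n(N_1,N_2),\qquad\kappa_\sigma=\frac{|B_i|}n(N_1+N_2+1),\qquad\lambda_\sigma=\frac{6L}{\kappa_\sigma}\operatorname{sign}(\hat p_\sigma-\bar p_\sigma)\in\mathbb R^2,$$
where the sign is taken coordinatewise. None of these depends on $A$. Summing over the sampling leaves, with $i$ the block of $\sigma$, set
$$Q_2=\sum_{\sigma}\Big(\lambda_{\sigma,1}\sum_{j\in B_i\cap Y}\rho_{\sigma,j}+\lambda_{\sigma,2}\sum_{j\in B_i\setminus Y}\rho_{\sigma,j}\Big).$$

If $\tau$ is not a sampling leaf, its output is exactly $A^\circ$. Then $u(A^\circ,Y)=g(\tau)$ and $Q_2(A)=0$.

Suppose that $\tau$ is a sampling leaf, and drop the subscript $\tau$. Put
$$p=p_Y(A^\circ),\qquad k=|A^\circ|,\qquad a=\|p-\bar p\|_1,\qquad\Delta=\|p-\hat p\|_1 .$$
We have $k\ge1$, because $j_I\in A^\circ$. The two counts of the output are sums of independent Bernoulli variables, with total mean at most $k+a$. Their expected $\ell_1$-distance from $\bar p$ is therefore at most $\sqrt{2(k+a)}\le\sqrt{2k}+a$. By (R2),
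$$u(A^\circ,Y)-g(\tau)\le\frac{2La}k+\frac{2L}{\sqrt k}.$$
On the other hand,
$$Q_2(A)=\lambda\cdot(p-\bar p)\ge\frac{6L}\kappa\big(\|\hat p-\bar p\|_1-\Delta\big)\ge\frac{6La}\kappa-\frac{12L\Delta}\kappa .$$
If $\kappa\le3k$, then $6La/\kappa\ge2La/k$. If $\kappa>3k$, we use $u(A^\circ,Y)-g(\tau)\le1$ instead. In both cases,
$$u(A^\circ,Y)\le g(\tau)+Q_2(A)+\mathrm{Err},\qquad\mathrm{Err}=1_{\kappa>3k}+\frac{12L\Delta}\kappa+\frac{2L}{\sqrt k}.\tag{6}$$
When $\tau$ is not a sampling leaf, the inequality holds with $\mathrm{Err}=0$.

**Step 3: The expected error.** Fix $A$ and condition on the pivots. This determines $I$, $B_I$ and $A^\circ$. Suppose $|B_I|>n$, and let $d=k/|B_I|$. The count $N=N_1+N_2$ at $\tau$ is binomial with parameters $(n,d)$. Each of $N_1,N_2$ is also binomial, and $\mathbb E\hat p=p$. Thus
$$\mathbb E\Delta^2\le\frac{2|B_I|k}n=\frac{2k^2}{nd}.$$
The identity $\binom ni/((i+1)(i+2))=\binom{n+2}{i+2}/((n+1)(n+2))$ gives
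$$\mathbb E\frac1{(N+1)^2}\le\mathbb E\frac2{(N+1)(N+2)}\le\frac2{(nd)^2},\qquad\text{so}\qquad\mathbb E\kappa^{-2}\le\frac2{k^2}.$$
We bound the three terms of $\mathrm{Err}$ in turn.

* We have $\kappa\le k+\Delta+k/(nd)$. If $nd\ge1$, then $\kappa>3k$ forces $\Delta>k$, which has probability at most $\sqrt{2/(nd)}$. This bound on $\Pr[\kappa>3k]$ is trivial if $nd<1$.
* By Cauchy–Schwarz, $\mathbb E[\Delta/\kappa]\le2/\sqrt{nd}$.
* Since $k=d|B_I|>nd$, we have $1/\sqrt k\le1/\sqrt{nd}$.

The conditional mean of $\mathrm{Err}$ is therefore at most $28L/\sqrt{nd}$.

It remains to average over the pivots. Let $d_i=|A\cap B_i|/|B_i|$ for $i\le R$, so that $d=d_I$. The pivots before step $i$ determine whether $i\le R$, and they determine $d_i$. Given those pivots, $j_i\in A$ with probability $d_i$. Hence $\mathbb E[1_{I=i\le R}/d_i]\le1$, and summing over $i$ gives $\mathbb E[1_{I\le R}/d_I]\le r$. By Jensen's inequality,
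$$\mathbb E_\omega\,\mathrm{Err}\le28L\sqrt{r/n}=28L/r.\tag{7}$$

**Step 4: From the path of $A$ to the path of the decoder.** For a leaf $\sigma$, define
$$V(\sigma)=g(\sigma)+\frac L{|Y|}\sum_{j\in Y}m(\pi_j,j)\,1[\pi_j\text{ is a prefix of }\sigma]\in[0,2L].$$
Inequalities (5) and (6) combine to
$$u(A,Y)\le V(\tau)+Q_1(A)+Q_2(A)+\mathrm{Err}.\tag{8}$$
For an internal node $\sigma$ that queries $j=j(\sigma)$, define recursively
$$V(\sigma)=m(\sigma,j)\,V(\sigma(j,1))+(1-m(\sigma,j))\,V(\sigma(j,0)).$$
The value at the root is the mean of $V$ over the leaf reached by the decoder. The decoder reaches $\pi_j$ with probability $w_{e(j)}$, so (4) gives
$$V(\sigma_1)\le\mathbb E[u(\hat A,Y)\mid\omega]+L/r.\tag{9}$$
Telescoping along the path of $A$ gives $V(\tau)=V(\sigma_1)+Q_3(A)$, where
$$Q_3=\sum_{\sigma\text{ internal}}\big[V(\sigma(j(\sigma),1))-V(\sigma(j(\sigma),0))\big]\,\rho_{\sigma,j(\sigma)} .$$
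Substituting into (8), averaging over $\omega$, and using (7) and (9) proves (3).

**Size and computation.** The absolute coefficients of $Q_1$ sum to at most $L$. Since $\kappa_\sigma\ge|B_i|/n$, those of $Q_2$ sum to at most $6Ln$ per leaf. Those of $Q_3$ are at most $2L$ per internal node. The total is at most $L+(6Ln+2L)r2^n\le\Lambda$.

By (R2), $u(A,Y)$ depends on $A$ only through $p_Y(A)$. So $g(\sigma)$ can be computed in time $\operatorname{poly}(l)$ from the laws of two independent Bernoulli sums. All other quantities are explicit. ∎

### B.2 Proof of Theorem 2

Choosing $m=m_v$ in the supremum gives $\Phi(v,Y)\ge1-\bar u(m_v,Y)$. Hence $\mathcal E_\Phi(v)\ge1-\mathcal U(\operatorname{dec}v)$.

Inequality (3) holds for every $m$, so $\Phi(\chi(A),Y)\le1-u(A,Y)+\epsilon$. By convexity, $\mathcal E_\Phi(\chi^h)\le1-\mathcal U(h)+\epsilon$ for all $h\in\mathcal H$. Hence $\inf_{\mathcal V}\mathcal E_\Phi\le1-\mathcal U^*(\mathcal H)+\epsilon$. Subtracting the two bounds completes the proof. ∎

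## Appendix C. Deferred Proofs for Section 5

### C.1 Proof of Theorem 3

Assume for now that all estimates and all calls to the learner succeed. The updates are convex combinations, so throughout the algorithm
$$v(x)\in[0,1]^W,\qquad\|\tilde v(z)-v(x)\|_\infty\le\delta\le1/2 .$$
In particular, $\|\tilde\varphi-\tilde v\|^2\le4M$, and every argument of $\mathrm{Fit}$ has coordinates in $[-3,3]$.

**The subroutine.** If coordinate $\sigma$ is skipped, then $\mathbb E[g_\sigma\chi^h_\sigma]\le\mathbb E|g_\sigma|\le\theta/M$. Otherwise, apply (1) under the reweighted distribution. Since $\chi^h_\sigma\in\mathcal F^{\wedge q}$,
$$\mathbb E[g_\sigma\tilde\varphi_\sigma]=\mathbb E[g_\sigma\varphi_\sigma]+\delta\,\mathbb E|g_\sigma|\ge\mathbb E[g_\sigma\chi^h_\sigma].$$
Summing over $\sigma$ gives
$$\langle g,\chi^h\rangle\le\langle g,\tilde\varphi\rangle+\theta\qquad\text{for all }h\in\mathcal H.\tag{10}$$

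**The inner loop.** At the start of a round, $\|\bar v-\tilde v\|^2\le\eta^2\Lambda^2=\theta$. An update occurs only if $\Gamma>\theta$, and it then decreases $\|\bar v-\tilde v\|^2$ by at least
$$2\cdot\frac\theta{4M}\cdot\theta-\Big(\frac\theta{4M}\Big)^2\cdot4M=\frac{\theta^2}{4M}.$$
So each round has at most $4M/\theta$ updates.

At the end of the round, $\Gamma\le3\theta$. Writing $\tilde v^{t+1}$ for the final value, (10) gives $\langle\bar v-\tilde v^{t+1},\chi^h-\tilde v^{t+1}\rangle\le4\theta$. Expanding squares,
$$\|\tilde v^{t+1}-\chi^h\|^2\le\|\bar v-\chi^h\|^2+8\theta\le\|\tilde v^t-\chi^h\|^2-2\eta\langle b^t,\chi^h-\tilde v^t\rangle+9\theta .$$

**The outer loop.** Sum over $t$ and use $\|\chi^h\|^2\le M$:
$$\frac1T\sum_{t=1}^T\langle b^t,\chi^h-\tilde v^t\rangle\le\frac M{2\eta T}+\frac{9\theta}{2\eta}\le5\epsilon_0 .$$
Theorem 1 gives $\langle b^t,v^t\rangle=0$, so $\langle b^t,\tilde v^t\rangle\le\Lambda\delta=\epsilon_0$.

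The function $v^t$ depends only on $x$. We may therefore apply (3) with $m=m_{v^t(x)}$ and $A=h(x)$, and take expectations:
$$\mathcal U(h)\le\mathcal U(\operatorname{dec}v^t)+\langle b^t,\chi^h\rangle+\epsilon_0 .$$
Averaging over $t$ and taking the supremum over $h$ gives
$$\frac1T\sum_{t=1}^T\mathcal U(\operatorname{dec}v^t)\ge\mathcal U^*(\mathcal H)-7\epsilon_0 .$$

**Selection.** The value of a random candidate lies in $[0,1]$, and its mean is the average above. With probability at least $\epsilon_0$, it is at least its mean minus $\epsilon_0$. So with probability at least $1-\xi/2$, some candidate has value at least $\mathcal U^*(\mathcal H)-8\epsilon_0$. Validation with accuracy $\epsilon_0$ loses at most $2\epsilon_0$ more. The total is $10\epsilon_0=\epsilon$.

**Resources.** We have $M=l^{O(q)}$ and $1/\theta=2^{O(q)}$. The number of calls and estimates is $O(M^3/\theta^2)=l^{O(q)}$; we abort if this budget is exceeded. Each uses fresh samples, and we divide failure probability $\xi/2$ among them and the validation step.

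The estimates need polynomially many samples by Hoeffding's inequality. A coordinate that is not skipped has $\mathbb E|g_\sigma|\ge\theta/(4M)$, so rejection sampling accepts with probability at least $\theta/(12M)$. Any current function can be evaluated at a new $z$ by replaying the earlier updates once, in order. This takes polynomial time. ∎

### C.2 Proof of Corollary 4

In each case we give a $\delta$-learner for $\mathcal F^{\wedge q}$.

In case 1, the class has at most $(2N+2)^q$ members, and we minimize the empirical error by enumeration.

In case 2, the class has constant VC dimension. Its polynomially many labelings of a sample can be enumerated from those of halfspaces, and we again minimize the empirical error.

In case 3, we follow Shalev-Shwartz et al. (2011). Approximate the logistic function uniformly on $[-B,B]$ by a polynomial, closely enough that every product of at most $q$ factors changes by at most $\delta/2$. A product $\prod_{i\le k}(w_i\cdot x)$ equals $\langle w_1\otimes\dots\otimes w_k,x^{\otimes k}\rangle$, and the first tensor has norm at most $B^k$. So the approximating polynomials lie in a ball of radius $C$ in the Hilbert space of the kernel $\sum_{k\le D}(x\cdot x')^k$, where $C$ and $D$ depend only on $q,\delta,B$. Minimize the empirical absolute loss over this ball, which is a convex problem, and clip the result to $[0,1]$. The standard Rademacher bound gives estimation error $\delta/2$ with a sample size independent of $d$. ∎

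### C.3 Proofs of Theorems 5 and 6 and Corollary 7

**Proof of Theorem 5.** Let $K=\lceil6/(\alpha\delta)\rceil$, $n=K+qK^2$, $l=3n$ and $\epsilon=\delta/(4n)$. Split the labels into a core $C$ of size $K$, groups $D_1,\dots,D_q$ of size $K^2$ each, and $2n$ spare labels.

Convert a binary example $(x,y)$ into $(x,Y)$, where $Y$ is a random singleton. Each core label has probability $y/n$, and each group label has probability $1/(2n)$. The remaining probability is spread evenly over the spare labels, so each of them receives at most $1/(2n)$. With $s=2y-1$,
$$\Pr[Y=\{j\}\mid x,y]\le\frac{1+s\,1_{j\in C}}{2n},$$
with equality unless $j$ is spare.

Let $\psi(A)=|A\cap C|/|A|$, with $\psi(\emptyset)=0$. For $A\ne\emptyset$,
$$u(A,\{j\})=\frac{1_{j\in A}}{1+\alpha(|A|-1)},$$
and the denominator lies between $\alpha|A|$ and $\alpha|A|+1$. Therefore every set $A$, including $\emptyset$, satisfies
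$$2\alpha n\,\mathbb E[u(A,Y)\mid x,y]\le1+s\,\psi(A).\tag{11}$$
If $A$ contains $C$ and no spare label, then also
$$2\alpha n\,\mathbb E[u(A,Y)\mid x,y]\ge\Big(1-\frac1{\alpha K}\Big)\big(1+s\,\psi(A)\big)\ge1+s\,\psi(A)-\frac2{\alpha K}.\tag{12}$$

Any $f\in\mathcal F^{\wedge q}$ can be written as $f_1\cdots f_q$ with $f_i\in\mathcal F$. Let $h\in\mathcal F^l$ use the constant $1$ on $C$, the function $1-f_i$ on $D_i$, and the constant $0$ on spare labels. If $f(x)=1$, then $\psi(h(x))=1$. Otherwise $\psi(h(x))\le1/K$. By (12),
$$2\alpha n\,\mathcal U(h)\ge1+\mathbb E[sf(x)]-\frac3{\alpha K}.$$
Now let $\hat h$ have excess error at most $\epsilon$, and put $\varphi(x)=\psi(\hat h(x))$. By (11),
$$\mathbb E[s\varphi(x)]\ge\mathbb E[sf(x)]-\frac3{\alpha K}-2\alpha n\epsilon\ge\mathbb E[sf(x)]-\delta .$$
This holds for every $f\in\mathcal F^{\wedge q}$, and (1) completes the proof. ∎

**Proof of Theorem 6.** Statement (a) implies (b) trivially. Theorem 5 shows that (b) implies (c), and Theorem 3 shows that (c) implies (a). ∎

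**Proof of Corollary 7.** For part 1, Theorem 5 with $q=d$ gives an agnostic learner for all conjunctions in time $\operatorname{poly}(d,1/\delta)$. Kearns et al. (1994) show that such a learner implies polynomial-time PAC learning of DNF.

For part 2, consider the conjunction that fixes the $q$ relevant variables to one pattern of odd parity. It has error $\frac12-0.8\cdot2^{-q}$. Under random labels, every predictor has error $\frac12$. Apply Theorem 5 with $\delta=2^{-q-1}$ and test the output on $O(4^q)$ fresh examples. ∎

### C.4 Proof of Theorem 8: Upper Bound

Let $A^*$ be optimal, with cost $c^*$ and size $k$. The algorithm includes $\emptyset$ and $Y_1$ among its candidates, so we may assume that $k\ge1$ and $c^*>0$. Then $c^*\ge1/(Nl)$.

Some $C\in\{\emptyset,Y_1,\dots,Y_N\}$ satisfies $|A^*\triangle C|\le2c^*k$. If $c^*\ge1/2$, take $C=\emptyset$. Otherwise take an input set with $1-J(A^*,C)\le c^*$, for which $|A^*\triangle C|\le c^*(k+|A^*\triangle C|)$. By enumerating polynomially many cases, we may assume that we know $k$, $C$, and a power of two $c\in[c^*,2c^*]$.

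Let $Y$ be a uniform input set. Put $z_Y=1_Y/(k+|Y|)$, so that $\|z_Y\|_2^2\le1/(4k)$. For $|A|=k$,
$$J(A,Y)=G(1_A\cdot z_Y),\qquad G(t)=\frac t{1-t},\qquad1_A\cdot z_Y\in[0,\tfrac12].$$
On this interval, $0\le G''\le16$.

**One trial.** Draw $\zeta\sim\mathcal N(0,s^2I_l)$ with $s^2=\epsilon ck/8$. Let $t_Y$ be $(1_C+\zeta)\cdot z_Y$ clipped to $[0,\frac12]$. Let $\hat A$ maximize
$$\ell(A)=\mathbb E_Y\big[G(t_Y)+G'(t_Y)(1_A\cdot z_Y-t_Y)\big]$$
over sets of size $k$. This function is affine in $1_A$, so $\hat A$ is found by sorting. By convexity and Taylor's theorem,
$$\mathbb E_YJ(\hat A,Y)\ge\ell(\hat A)\ge\ell(A^*)\ge\mathbb E_YJ(A^*,Y)-8\,\mathbb E_Y\big((\zeta-a)\cdot z_Y\big)^2,\tag{13}$$
where $a=1_{A^*}-1_C$. Here we used that clipping can only move $t_Y$ closer to $1_{A^*}\cdot z_Y$.

**Success probability.** Let $\mathcal K=\{w:\mathbb E_Y(w\cdot z_Y)^2\le\epsilon c/16\}$. Since $\mathbb E_\zeta\mathbb E_Y(\zeta\cdot z_Y)^2\le\epsilon c/32$, Markov's inequality gives $\Pr[\zeta\in\mathcal K]\ge\frac12$. The set $\mathcal K$ is symmetric and $\|a\|_2^2\le2ck$, so
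$$\Pr[\zeta-a\in\mathcal K]=e^{-\|a\|_2^2/(2s^2)}\,\mathbb E\big[1_{\zeta\in\mathcal K}\cosh(a\cdot\zeta/s^2)\big]\ge\tfrac12e^{-8/\epsilon}.$$
On this event, (13) gives $\operatorname{cost}(\hat A)\le c^*+\epsilon c/2\le(1+\epsilon)c^*$. Run $\lceil4e^{8/\epsilon}\rceil$ trials for each enumerated case and return the best candidate. ∎

### C.5 Proof of Theorem 8: Lower Bound

We use a standard consequence of randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017), obtained through the linear-size reductions to 3-coloring (Papadimitriou and Yannakakis, 1991; Petrank, 1994). There are constants $D$ and $\gamma>0$ such that no randomized $2^{o(n)}$-time algorithm distinguishes the following two cases for an $n$-vertex graph of maximum degree at most $D$:

* *Yes:* the graph is 3-colorable.
* *No:* every 3-coloring has at least $\gamma n$ monochromatic edges.

**The distribution.** Partition the edge set $E$ greedily into at most $2D$ matchings, and put $\mu=1/(12D)$. Select at most one matching, each with probability $\mu$. Independently give the endpoints of each selected edge a uniform pair of distinct colors, and color all other vertices uniformly.

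There are $l=4n$ labels: a core of size $n$, and all pairs (vertex, color). The set $Y$ consists of the core and the $n$ pairs of the random coloring.

**Reduction to a variance.** Adding core labels to $A$ never lowers $J(A,Y)$, so assume that $A$ contains the core. Let $A$ contain $k$ pairs, of which $k/3+X$ lie in $Y$, and put $\nu=n+k/3\in[n,2n]$. Then
$$J(A,Y)=\frac{\nu+X}{2\nu-X}=\frac12+\frac{3X}{4\nu}+\frac{3X^2}{8\nu^2}+\frac{3X^3}{8\nu^2(2\nu-X)} .$$
Given the selection, $X$ is a sum of at most $n$ independent bounded variables of mean zero. Thus $\mathbb EX=0$ and $\mathbb E|X|^3=O(n^{3/2})$. Also $2\nu-X=|A\cup Y|\ge2n$. Hence, uniformly in $A$,
$$\mathbb EJ(A,Y)=\frac12+\frac38\cdot\frac{\mathbb EX^2}{\nu^2}+O(n^{-3/2}).\tag{14}$$

Let $n_i$ count the vertices that have exactly $i$ colors in $A$. For an edge $e$, condition on its matching being selected, and let $c_e$ be the covariance of the two indicators that an endpoint's random color is in $A$. Then
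$$\mathbb EX^2=\tfrac29(n_1+n_2)+2\mu\sum_{e\in E}c_e .$$
We always have $c_e\le\frac29$. If each endpoint has exactly one color in $A$, then $c_e=\frac1{18}$ when these colors differ, and $c_e=\frac1{18}-\frac16$ when they agree.

**The Yes case.** A proper coloring gives
$$\nu=\nu_0:=\tfrac{4n}3,\qquad\mathbb EX^2=V_0:=\tfrac{2n}9+\tfrac{\mu|E|}9 .$$

**The No case.** Let $b=n_0+n_2+n_3$. At most $Db$ edges touch these $b$ vertices. Extending the colors of the other vertices to a full coloring shows that at least $\gamma n-Db$ of the remaining edges are monochromatic. Thus
$$\mathbb EX^2\le V_0-\tfrac29(n_0+n_3)+\tfrac\mu3(2Db-\gamma n).$$
Next, $\nu-\nu_0=(n_2+2n_3-n_0)/3$ and $V_0/(2n)\in[\frac19,\frac16]$. Therefore
$$V_0\frac{\nu^2}{\nu_0^2}\ge V_0\Big(1+\frac{n_2+2n_3-n_0}{2n}\Big)\ge V_0+\frac{n_2+2n_3}9-\frac{n_0}6 .$$
Subtracting, and using $2\mu D/3=1/18$,
$$\mathbb EX^2-V_0\frac{\nu^2}{\nu_0^2}\le-\frac{n_0}{18}-\frac{n_2}9-\frac{4n_3}9+\frac b{18}-\frac{\mu\gamma n}3\le-\frac{\mu\gamma n}3 .$$

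**Conclusion.** Let $J_0=\frac12+3V_0/(8\nu_0^2)$, which is computable from the graph. By (14) and $\nu\le2n$, the optimum is at least $J_0-O(n^{-3/2})$ in the Yes case. In the No case it is at most
$$J_0-\frac{\mu\gamma}{32n}+O(n^{-3/2}).$$

Take $\epsilon=\mu\gamma/(200n)$ and draw $N=O(n^3)$ sets. By Hoeffding's inequality and a union bound, with probability at least $0.99$ the empirical values of all $2^{4n}$ predictions are within $\epsilon$ of their means. For large $n$, the empirical value of an additive $\epsilon$-approximate median then distinguishes the two cases. So does the empirical value of the set returned by a learner with excess error $\epsilon$. Since $1/\epsilon=\Theta(n)$, either running time excluded in the theorem would give a $2^{o(n)}$-time distinguisher. ∎
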